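\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}

\title{Sharp Memory--Communication Tradeoffs for Parallel Classical
Matrix Multiplication and a Class of Projective Loop Nests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel matrix multiplication has memory-dependent and memory-independent
communication lower bounds with sharp constants, but the two together do not
determine the optimal cost at a given memory size.
Let the dimensions be $m\ge n\ge k$, let $V=mnk/P$ be the work and
$\sigma=(mn+mk+nk)/P$ the data per processor, and let each processor have $M$
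words of memory, where $\sigma\le M\le V^{2/3}$.
We prove that every classical algorithm that balances the work communicates at
least $2V/\sqrt M+M-\sigma$ words per processor.
When $P\gg mn/k^2$ and $M\gg\log^2P$, a new algorithm attains this bound over
the whole range of $M$, up to factors $1+o(1)$ in bandwidth, memory and work.
For square matrices and minimal memory, it improves on the bandwidth cost of
Cannon's algorithm by a factor $\sqrt3$.
The lower bound is one case of an inequality for balanced classical executions
of any projective loop nest with any loop bounds.
A stronger inequality holds for executions that keep their data and have perfect
arithmetic speedup.
We prove it asymptotically tight when the optimal tile is nondegenerate, memory
exceeds the data by a constant factor, and at most one array takes up a
nonvanishing fraction of the memory.
\end{abstract}

\section{Introduction}
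\label{sec:intro}

A distributed-memory algorithm can spend spare memory on copies of its data in
order to communicate less.
For classical matrix multiplication, this tradeoff has been understood up to
constant factors for two decades \cite{MT99,ITT04}.
The standard algorithms are all optimal in that sense, so it is the constants
that separate them and that tell us whether a better one exists.

Consider a multiplication with dimensions $m\ge n\ge k$ on $P$ processors with
$M$ words each, and put $V=mnk/P$ and $\sigma=(mn+mk+nk)/P$.
The optimal bandwidth cost is known in two situations.
If $\sigma\ll M\ll V^{2/3}$, its leading term is $2V/\sqrt M$ \cite{SLLG,KK19}.
If memory is unlimited, it was determined by Al Daas, Ballard, Grigori, Kumar and
Rouse \cite{ABGKR}, and it equals $3V^{2/3}-\sigma$ for $P\ge mn/k^2$.
Their paper ends with two loose ends: the bound cannot be tight when memory is
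scarce, and the method ought to apply to other computations.
We take up both.

Two ranges of $M$ have remained open.
The first is $M=\Theta(V^{2/3})$, where strong scaling comes to an end and neither
known bound is matched by an algorithm.
The second is $M=\Theta(\sigma)$, where the problem fills the machine.
Here the known algorithms lose a constant factor, because the memory that stores
two of the matrices is not available for a tile of the third.

Our results are as follows.
\begin{enumerate}
\item For every projective loop nest, the memory-independent bound, viewed as a
function of the work, gives a bound for each memory size by a tangent
construction (Theorem~\ref{thm:main}(a)).
This holds for all classical algorithms that balance the work.
For matrix multiplication with $M\le V^{2/3}$, the result is
$2V/\sqrt M+M-\sigma$, with no error term (Corollary~\ref{cor:mm}).
\item For $P\gg mn/k^2$ and $\min\{M,V^{2/3}\}\gg\log^2P$, the matrix
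multiplication bound is attained for every $M\ge\sigma$, up to factors $1+o(1)$ in
bandwidth, memory and work (Theorem~\ref{thm:mm}).
In particular, $n\times n$ matrices can be multiplied in the memory of Cannon's
algorithm at leading cost $2n^2/\sqrt{3P}$ instead of $2n^2/\sqrt P$.
\item For other loop nests, the need to store the data can raise the cost by an
arbitrarily large factor.
Theorem~\ref{thm:main}(b) accounts for this in algorithms that keep their data
and have perfect arithmetic speedup.
Theorem~\ref{thm:general} shows that the resulting constant is optimal, for any
access pattern, if the optimal tile is nondegenerate, $M/\sigma$ is bounded away
from $1$, and all arrays but one are small compared with the memory.
\end{enumerate}

The lower bounds rest on one lemma, which replaces an arbitrary execution by a
single box of iterations (Lemma~\ref{lem:box}).
It has the effect of cutting each processor's work into $u$ segments, where $u$ may
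be any real number.
The algorithm rests on the observation that processors need not agree on which
matrix is stationary.
If some hold a tile of $\A$, some a tile of $\B$ and some a tile of $\CC$, then
the same words serve as the stored matrices and as the working tiles.

\section{Related Work}
\label{sec:related}

\subsection{Memory-Dependent Bounds for Matrix Multiplication}

The method of cutting an execution into segments is due to Hong and Kung
\cite{HK81}.
Irony, Toledo and Tiskin \cite{ITT04} combined it with the Loomis--Whitney
inequality and applied it to distributed memory.
Smith, Lowery, Langou and van de Geijn \cite{SLLG} optimized the segment length
and obtained the sharp leading constant, in a bound of the form $2V/\sqrt M-O(M)$.
Our parameter $u$ plays the role of their segment length.

\subsection{Bounds for Other Computations}

Christ et al.\ \cite{CDKSY} obtained the communication exponents of loop nests
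with affine subscripts.
Dinh and Demmel \cite{DD20} treated projective nests with arbitrary loop bounds up
to constant factors, and Demmel and Rusciano \cite{DR16} found exactly optimal
tiles in two special cases.
Olivry et al.\ \cite{OLPSR} derive memory-dependent bounds with explicit constants
automatically.
For the matricized tensor times Khatri--Rao product (MTTKRP), Ballard, Knight and
Rouse \cite{BKR18} proved bounds of both kinds, and Ziogas et al.\ \cite{Z22}
sharpened the leading memory-dependent constant for tensors of order three.

\subsection{Memory-Independent and Combined Bounds}

Memory-independent bounds for square matrices appear in
\cite{ACS90,ITT04,BDHLS}.
Demmel et al.\ \cite{DE13} identified the three rectangular cases, and Al Daas et
al.\ \cite{ABGKR} found their constants.

The closest earlier result is that of Kwasniewski et al.\ \cite{KK19}.
They state a parallel bound built from the two expressions $2V/\sqrt M+M$ and
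$3V^{2/3}$, so the shape of the tradeoff for matrix multiplication is theirs.
As pointed out in \cite[Section 6.1]{ABGKR}, their proof covers only algorithms
that assign $a\times a\times b$ blocks to processors.
Corollary~\ref{cor:mm} removes this restriction.

\subsection{Parallel Matrix Multiplication Algorithms}

Cannon's algorithm \cite{Cannon} and SUMMA \cite{SUMMA} run in essentially minimal
memory, 3D algorithms \cite{ABGJP} use ample memory, and the algorithms of
\cite{MT99,SD11,KK19} interpolate between the two.
The cost $2V/\sqrt M+M$ in \cite{KK19} is derived for an output tile that fills
the local memory, so it applies when the storage of $\A$ and $\B$ is negligible or
is not charged.
Variants that keep $\A$, $\B$ or $\CC$ stationary are standard \cite{SGP16,SLLG}.
We know of no earlier algorithm that runs all three at once to remove the storage
overhead.
Table~\ref{tab:summary} compares the constants at three memory sizes.

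\begin{table}[ht]
\centering
\begin{tabular}{|l|ccc|}
\hline
Memory $M$ & $3n^2/P$ & $\frac49\,n^2/P^{2/3}$ & $n^2/P^{2/3}$\\
\hline
Leading term & $n^2/P^{1/2}$ & $n^2/P^{2/3}$ & $n^2/P^{2/3}$\\
\hline
Lower bounds \cite{SLLG,ABGKR} & $2/\sqrt3\approx1.15$ & $3$ & $3$\\
Algorithms \cite{Cannon,KK19} & $2$ & $31/9\approx3.44$ & $3$\\
Optimum (Theorem~\ref{thm:mm}) & $2/\sqrt3$ & $31/9$ & $3$\\
\hline
\end{tabular}
\caption{Leading constants of the bandwidth cost of balanced classical
$n\times n$ multiplication as $P\to\infty$, when the storage of all three matrices
counts toward $M$.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

\subsection{Projective Loop Nests}

A \emph{projective loop nest} has iteration space $[n_1]\times\dots\times[n_d]$ and
$r$ distinct arrays.
Array $j$ is indexed by the coordinates in a set $S_j\subseteq[d]$, and every
index belongs to some $S_j$.
Each array is an input or an output.
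An iteration reads its entry of each input and adds a contribution to its entry of
each output, and iterations may run in any order.
The update $\CC\leftarrow\CC+\A\B$ is the case $d=3$ with index sets $\{1,2\}$,
$\{2,3\}$ and $\{1,3\}$.
In that case $m\ge n\ge k$ denote the sorted loop bounds.

For $P$ processors with $M$ words each, put
\[
V=\frac1P\prod_{i=1}^dn_i,\qquad
\sigma_j=\frac1P\prod_{i\in S_j}n_i,\qquad
\sigma=\sum_j\sigma_j,\qquad E=M-\sigma .
\]
We assume that $V\ge1$ and that the spare memory $E$ is nonnegative.
A \emph{box} is a real vector $x$ with $1\le x_i\le n_i$.
Its \emph{volume} is $\prod_ix_i$, and its \emph{footprint} on array $j$ is
$y_j=\prod_{i\in S_j}x_i$.
With $z^+=\max\{z,0\}$, define
\begin{equation}
\label{eq:DG}
D(v)=\min_x\sum_jy_j,\qquad G(v)=\min_x\sum_j(y_j-\sigma_j)^+,
\end{equation}
where $x$ ranges over boxes of volume $v$.
Both are convex programs in the variables $\log x_i$.

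\subsection{Parallel Computation Model}

We use the machine model of \cite{ABGKR} and ignore latency.
The network is fully connected, and a processor can send one word and receive one
word per unit of time.
The \emph{bandwidth cost} is the communication time along the critical path.
All data held by a processor count toward its $M$ words.

In a \emph{classical} algorithm, each word represents one array entry: it is a copy
of an input entry or a partial sum of an output entry.
A processor may transmit a word, discard an input copy, create a zero partial sum,
or add two partial sums of the same entry.
A transmitted partial sum leaves its sender.
A processor may execute an iteration while it holds a word for each of the $r$
entries involved, and each iteration is executed once.
There is at most one word per entry at the start, and exactly one word per output
entry at the end.

Let $PW_j$ be the total number of transmitted words of array $j$, and let
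$W=\sum_jW_j$.
The bandwidth cost is at least this average volume $W$.

\begin{definition}
Let $\rho\ge1$.
A classical algorithm is \emph{$\rho$-balanced} if no processor executes more than
$\rho V$ iterations.
It is \emph{$\rho$-synchronous} if it consists of at most $\rho V$ arithmetic steps
separated by arbitrary communication, such that in each step every processor
executes at most one iteration and every array entry is represented in some memory.
\end{definition}

The second notion describes algorithms that preserve their inputs, update their
outputs in place, and have arithmetic speedup at least $P/\rho$.
Neither notion restricts the data layout or the assignment of iterations.

\subsection{Fundamental Results}

We use Shannon entropy $H$ with natural logarithms, together with the chain rule
and the fact that conditioning does not increase entropy.
We also use K\H{o}nig's theorem that the edges of a bipartite multigraph of maximum
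degree $b$ split into $b$ matchings.
It implies that independent transfers in which each processor sends at most $b$
words and receives at most $b$ words have bandwidth cost at most $b$.
The next two lemmas follow by standard methods; the second uses the random delays
of Leighton, Maggs and Rao \cite{LMR}.

\begin{lemma}
\label{lem:move}
If every processor holds at most $b$ words before and after a rearrangement, where
$b$ is an integer, then the rearrangement can be done with bandwidth cost $b$ and
memory $b+1$.
\end{lemma}
\begin{proof}
Add dummy words so that each processor holds exactly $b$ words before and after.
The bipartite multigraph joining old locations to new ones is $b$-regular, so it
splits into $b$ perfect matchings.
Execute them in turn.
In each, a processor gives up one word and gains one.
\end{proof}

A \emph{collective} is a broadcast of one word from a root to a set of processors,
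or a sum of one word from each of a set of processors into a root.

\begin{lemma}
\label{lem:route}
Fix $\varepsilon>0$.
Any family of independent collectives in which each processor takes part at most
$b$ times, as root or otherwise, can be executed with bandwidth cost
$(1+\varepsilon)b+O_\varepsilon(\log^2P)$.
A processor needs one word for each of its collectives and one spare word.
\end{lemma}
\begin{proof}
For each collective, place the participants other than the root on a balanced
binary tree in uniformly random order, and attach the root above it.
The edges form at most $\Delta=\lceil\log_2P\rceil$ levels.
A participant has at most one parent, at most two children, and at most one child
in expectation.

Let $0<\eta\le1$ and $Q=\lceil\Delta/\eta\rceil$.
Start each collective in an independent uniformly random phase in $[Q]$, and use one
level of edges per phase, downward for a broadcast and upward for a sum.
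The number $Z$ of words that a given processor sends in a given phase is a sum of
independent variables in $[0,2]$ with total mean at most $b/Q$.
Since $e^\eta-1\le\eta(1+\eta)$, we have
$\mathbb E\,e^{\eta Z/2}\le e^{\eta(1+\eta)b/(2Q)}$, and so
\[
\Pr\bigl[Z>(1+\eta)b/Q+z\bigr]\le e^{-\eta z/2}.
\]
The same holds for the words received.
For some $z=O_\eta(\log P)$, all $2P(Q+\Delta)$ of these events can therefore be
avoided.
By K\H{o}nig's theorem the cost is then at most
$(Q+\Delta)((1+\eta)b/Q+z)\le(1+\eta)^2b+O_\eta(\log^2P)$.
Choose $\eta$ with $(1+\eta)^2\le1+\varepsilon$.
Incoming summands are added on arrival, which gives the memory bound.
\end{proof}

\section{Main Lower Bound Result}
\label{sec:lower}

\subsection{Lower Bounds on Individual Array Traffic}

A \emph{residence} of an entry on a processor is a maximal period during which the
processor holds a word representing that entry.
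We count only residences during which the processor executes an iteration involving
the entry.

\begin{lemma}
\label{lem:res}
The entries of array $j$ have at most $P(\sigma_j+W_j)$ residences in total.
\end{lemma}
\begin{proof}
A residence of an input entry begins with the receipt of a word or at the start of
the algorithm, and the latter happens at most once per entry.
A residence of an output entry holds a contribution that must reach the result.
It therefore includes a transmission of that entry or lasts until the end, and the
latter happens at most once per entry.
The array has $P\sigma_j$ entries.
\end{proof}

\subsection{Key Box Lemma}

Suppose that each processor's work is cut into $u$ equal segments.
An entry used in a segment either begins a residence there or is carried in memory
across one of the $u-1$ cuts.
By the box theorem of Bollob\'as and Thomason \cite{BT95}, the footprints of a
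segment are at least those of some box of volume $V/u$.

This argument needs $u$ to be an integer, and the best $u$ usually is not.
We therefore interpolate between a partition and its bisection.
Interpolating footprints would lose a constant factor, so we interpolate entropies.
The use of the chain rule to extract a box follows the usual proof of Shearer's
inequality \cite{CGFS}.

\begin{lemma}
\label{lem:box}
Consider a $\rho$-balanced algorithm and a real number $u\in[1,V]$.
There exist a box of volume $V/u$ and numbers $\mu_j\ge0$ with $\sum_j\mu_j\le M$
such that the footprints of the box satisfy
\begin{equation}
\label{eq:box}
u\,y_j\le\rho\bigl(\sigma_j+W_j+(u-1)\mu_j\bigr)\qquad\text{for all }j.
\end{equation}
If the algorithm is $\rho$-synchronous, we may also require $\mu_j\ge\sigma_j$ for
all $j$.
\end{lemma}

\begin{proof}
\emph{Windows.}
Give each iteration a slot number.
For a synchronous algorithm this is its arithmetic step, and otherwise it is its
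position in its processor's sequence of iterations.
Slot $s$ occupies the time interval $(s-1,s]\subseteq(0,\rho V]$.

Write $u=2^tJ$ with $J=\lfloor u\rfloor$ and $0\le t<1$.
Cut $(0,\rho V]$ into $J$ equal windows, and cut each window into two halves.
Let $X=(X_1,\dots,X_d)$ be a uniformly random iteration, and choose a uniformly
random time in its slot.
Let $\omega$ be the pair consisting of the processor of $X$ and the window
containing that time, and let $\beta\in\{0,1\}$ indicate the half.

The variable $\omega$ takes at most $PJ$ values, each with probability at most
$(\rho V/J)/(PV)=\rho/(PJ)$.
The same holds for $(\omega,\beta)$ with $2J$ in place of $J$.
Hence $\Lambda=(1-t)H(\omega)+tH(\omega,\beta)$ satisfies
\begin{equation}
\label{eq:Lambda}
\log(Pu/\rho)\le\Lambda\le\log(Pu).
\end{equation}
For a function $Z$ of $X$, define
\begin{equation}
\label{eq:h}
h(Z)=(1-t)H(Z\mid\omega)+tH(Z\mid\omega,\beta)
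    =H(Z,\omega)+tH(\beta\mid Z,\omega)-\Lambda .
\end{equation}

\emph{The box.}
Define $x$ by
\[
\log x_i=(1-t)H(X_i\mid X_1,\dots,X_{i-1},\omega)
         +tH(X_i\mid X_1,\dots,X_{i-1},\omega,\beta).
\]
Then $1\le x_i\le n_i$.
By the chain rule, \eqref{eq:Lambda} and \eqref{eq:h},
\[
\sum_i\log x_i=h(X)\ge H(X)-\Lambda\ge\log(V/u).
\]
Fix $j$ and let $Z=(X_i)_{i\in S_j}$ be the entry of array $j$ used by $X$.
Dropping the coordinates outside $S_j$ from the conditioning gives
$\log y_j\le h(Z)$.

For each value $(z,w)$ of $(Z,\omega)$ with probability $p(z,w)>0$, let
$c(z,w)\in\{1,2\}$ be the number of values that $\beta$ can then take.
By concavity of the logarithm,
\[
H(Z,\omega)+tH(\beta\mid Z,\omega)
\le\sum_{z,w}p(z,w)\log\frac{c(z,w)^t}{p(z,w)}
\le\log\sum_{z,w}c(z,w)^t .
\]
Together with \eqref{eq:Lambda} and \eqref{eq:h}, this gives
\begin{equation}
\label{eq:count}
u\,y_j\le\frac\rho P\sum_{z,w}c(z,w)^t .
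\end{equation}

\emph{Charging to residences.}
In each window, charge a residence $1$ if it is used in exactly one half and $2^t$
if it is used in both.
Because $2^t\le2$, the total charge is at least the sum in \eqref{eq:count}.

Give weight $1$ to each of the $J-1$ boundaries between windows, and weight $2^t-1$
to each of the $J$ midpoints.
Call these times cuts.
Their total weight is $J-1+(2^t-1)J=u-1$.
The total charge of a residence is at most $1$ plus the weight of the cuts $\tau$
such that it is used both before and after $\tau$.
For each such cut, the residence occupies a word of its processor during slot
$\lceil\tau\rceil$.

Let $M_j(p,\tau)$ be the number of words of array $j$ held by processor $p$ during
slot $\lceil\tau\rceil$.
If there is no such slot, use the last arithmetic step in the synchronous case and
the value $0$ otherwise.
Let $\mu_j$ be the average of $M_j(p,\tau)$, uniform in $p$ and weighted in $\tau$.
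(If $u=1$, put $\mu_j=\sigma_j$.)
Then $\sum_j\mu_j\le M$, and Lemma~\ref{lem:res} gives
\[
\sum_{z,w}c(z,w)^t\le P(\sigma_j+W_j)+P(u-1)\mu_j .
\]
This proves \eqref{eq:box}.
In the synchronous case every entry is represented in every step, so
$\sum_pM_j(p,\tau)\ge P\sigma_j$ and $\mu_j\ge\sigma_j$.
Finally, shrink $x$ until its volume is exactly $V/u$, which increases no footprint.
\end{proof}

\subsection{Communication Lower Bound}

\begin{theorem}
\label{thm:main}
Consider any projective loop nest and any real $u\in[1,V]$.
\begin{enumerate}
\item[(a)] Every $\rho$-balanced classical algorithm satisfies
\[
W\ge\frac u\rho\,D(V/u)-(u-1)M-\sigma .
\]
\item[(b)] Every $\rho$-synchronous classical algorithm satisfies
\[
W\ge\frac u\rho\bigl(G(V/u)-(\rho-1)\sigma\bigr)-(u-1)E .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Summing \eqref{eq:box} over $j$ gives (a).
For (b), rewrite \eqref{eq:box} as
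\[
u(y_j-\sigma_j)\le u(\rho-1)\sigma_j+\rho\bigl(W_j+(u-1)(\mu_j-\sigma_j)\bigr).
\]
The right side is nonnegative, so the left side may be replaced by its positive
part.
Now sum over $j$ and use $\sum_j(\mu_j-\sigma_j)\le E$.
\end{proof}

For $\rho=1$, the two parts read
\begin{equation}
\label{eq:L}
W\ge M-\sigma+V\max_{1\le v\le V}\frac{D(v)-M}{v}
\qquad\text{and}\qquad
W\ge L:=\max_{1\le u\le V}\bigl[uG(V/u)-(u-1)E\bigr].
\end{equation}
Taking $v=V$ gives the memory-independent bound $D(V)-\sigma$.
With memory $M$, the graph of $D$ is replaced by its tangent from the point $(0,M)$,
from the point of contact onward.
For matrix multiplication, this adds a fourth case to the three of \cite{ABGKR}.

\begin{corollary}
\label{cor:mm}
Every $1$-balanced classical matrix multiplication algorithm satisfies
$W\ge D_M-\sigma$, where
\[
D_M=\begin{cases}
\frac{mn+mk}{P}+nk&\text{if }P\le\frac mn,\\[2pt]
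2\bigl(\frac{mnk^2}{P}\bigr)^{1/2}+\frac{mn}{P}
   &\text{if }\frac mn\le P\le\frac{mn}{k^2},\\[2pt]
3\bigl(\frac{mnk}{P}\bigr)^{2/3}
   &\text{if }\frac{mn}{k^2}\le P\text{ and }M\ge\bigl(\frac{mnk}P\bigr)^{2/3},\\[2pt]
\frac{2mnk}{P\sqrt M}+M
   &\text{if }\frac{mn}{k^2}\le P\text{ and }M\le\bigl(\frac{mnk}P\bigr)^{2/3}.
\end{cases}
\]
\end{corollary}
\begin{proof}
The footprints of a box of volume $v$ have product $v^2$, and for $v=V$ they
satisfy $y_j\ge\sigma_j$.
The minimum of $y_1+y_2+y_3$ subject to $y_1y_2y_3\ge V^2$ and $y_j\ge\sigma_j$ is
computed in \cite[Section 4.2]{ABGKR}, and is given by the first three expressions
in their respective ranges of $P$.
These cases follow from Theorem~\ref{thm:main}(a) with $u=1$.

In the fourth case take $u=V/M^{3/2}$.
The inequality of arithmetic and geometric means gives $D(v)\ge3v^{2/3}$, so
$W\ge3uM-(u-1)M-\sigma=2V/\sqrt M+M-\sigma$.
\end{proof}

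\section{Optimal Parallel Algorithm}
\label{sec:algo}

We first show the idea in a setting where all block sizes divide evenly and only
the average volume is counted.
The algorithm matches every term of the fourth case of Corollary~\ref{cor:mm},
given a small buffer.

\begin{proposition}
\label{prop:exact}
Suppose that $M=a^2$, that $a$ divides $m$, $n$ and $k$, and that $c=M/\sigma$ and
$u=V/a^3$ are positive integers.
Then there is a $1$-balanced classical algorithm with $W=2V/\sqrt M+M-\sigma$ that
uses $M+2a+1$ words per processor.
\end{proposition}
\begin{proof}
Cut all three matrices into $a\times a$ tiles.
There are $P\sigma/a^2=P/c$ of them.
Give each tile to $c$ processors, so that each processor has exactly one.
Replicating the input tiles at the start and summing the output tiles at the end
costs $(c-1)a^2/c=M-\sigma$ words per processor.

We assign each of the $Pu$ tile products to a holder of one of its three tiles.
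First do so fractionally, giving a share $\sigma_j/(c\sigma)$ to each holder of its
tile of array $j$.
Such a tile occurs in $V/(\sigma_ja)$ products, so every processor gets a total of
$V/(ac\sigma)=u$.
By integrality of network flows, there is an assignment of whole products in which
every processor gets exactly $u$.

A processor computes a product by running through the index that its own tile
omits.
For each value of that index it handles $a$ entries of each of the other two tiles,
fetching inputs from a holder and sending partial sums to a holder.
This moves $2a^2$ words per product, and hence $2V/a$ words per processor.
\end{proof}

For example, take $n\times n$ matrices with $n=qa$, $3\mid q$ and $P=3q^2$.
Each processor stores one tile and nothing is replicated.
The product $\A_{IJ}\B_{JK}$ can be assigned to the holder of $\A_{IJ}$, $\B_{JK}$
or $\CC_{IK}$ according to the residue of $I+J+K$ modulo $3$.
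The volume is $2n^2/\sqrt{3P}$.

We now remove the divisibility assumptions, bound the critical path, keep the
processors busy simultaneously, and treat general loop nests.
From here on the sets $S_j$ are fixed, and limits refer to a sequence of instances
with $P\to\infty$.

\begin{definition}
\label{def:regular}
A sequence of boxes, with $Y=\sum_jy_j$, is \emph{nondegenerate} if
\begin{enumerate}
\item each index is \emph{full} ($x_i=n_i$), \emph{unit} ($x_i=1$ and
$n_i\to\infty$), or \emph{free} ($x_i\to\infty$ and $n_i/x_i\to\infty$);
\item each array omits some index that is not full; and
\item $Y/\log^2P\to\infty$.
\end{enumerate}
\end{definition}

The first condition makes rounding harmless.
The second excludes cases, such as the first two of Corollary~\ref{cor:mm}, in which
some array need not move at all.
For a nondegenerate box of volume $V/u$ we have
$\sigma_j=uy_j\prod_{i\notin S_j}(x_i/n_i)$, and hence
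\begin{equation}
\label{eq:small}
\sigma=o(uY).
\end{equation}

\begin{definition}
A sequence of instances has \emph{bandwidth complexity} $(1+o(1))F$ if, among
$(1+o(1))$-synchronous classical algorithms with memory $(1+o(1))M$, all have
$W\ge(1-o(1))F$ and some have bandwidth cost at most $(1+o(1))F$.
\end{definition}

The algorithm runs in rounds, and in each round a processor performs at most one
\emph{task}.
A task is a block of iterations together with a free index $i$, its
\emph{direction}.
The task's entries of the arrays that omit $i$ are \emph{stationary}, and its other
entries are \emph{streamed}.
For a parameter $K$, \emph{slice} $t$ of the task consists of the iterations whose
$i$th coordinate is congruent to $t$ modulo $K$.
Every entry has one distinguished word, its \emph{master}, and only masters exist
between rounds.
Algorithm~\ref{alg:round} describes one round.

\begin{algorithm}[ht]
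\caption{One round of the mixed-stationary algorithm}
\label{alg:round}
\begin{algorithmic}[1]
\STATE Move the masters to their locations for this round.\label{line:move}
\STATE Broadcast stationary inputs from their masters. Create a zero partial sum for
each stationary output whose master is elsewhere.\label{line:setup}
\FOR{$t=0,\dots,K$}
\STATE In one application of Lemma~\ref{lem:route}, broadcast the streamed inputs of
slice $t$ (if $t<K$) and sum the streamed outputs of slice $t-1$ into their masters
(if $t>0$).\label{line:stream}
\STATE If $t<K$, execute slice $t$ and discard the streamed input copies.
\ENDFOR
\STATE Sum stationary outputs into their masters. Discard the input copies that are
not masters.\label{line:flush}
\end{algorithmic}
\end{algorithm}

\subsection{Cost Analysis}

In the next statement, a fraction $\pi_j$ of the processors stores array $j$ in its
stationary tiles.
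Whatever these tiles do not cover has to be stored in addition.

\begin{proposition}
\label{prop:cost}
Let $x$ be a nondegenerate box of volume $V/u$, where $u\ge1$.
Let $\pi$ be a probability vector on the arrays, and let $g$ and $M'$ be
$\Theta(Y)$.
Suppose that each $j$ with $\pi_j>0$ has a free index $i(j)\notin S_j$ such that
\begin{equation}
\label{eq:hyp}
\sum_{l:\,i(j)\in S_l}y_l\le g,\qquad
\sum_{l:\,i(j)\notin S_l}y_l+\sum_l(\sigma_l-\pi_ly_l)^+\le M' .
\end{equation}
Then there is a $(1+o(1))$-synchronous classical algorithm with memory $(1+o(1))M'$
and bandwidth cost at most $(1+o(1))(M'+ug)$.
It can start and end in any layouts with at most $\lceil\sigma\rceil$ entries per
processor.
\end{proposition}

\begin{proof}
Fix an integer $\lambda\ge2$, put $K=\lambda^3$, and use Lemma~\ref{lem:route} with
$\varepsilon=1/\lambda$.
Constants in $O(\cdot)$ do not depend on $\lambda$, and $o(\cdot)$ refers to fixed
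$\lambda$.
It suffices to prove the claims with relative errors $O(1/\lambda)+o(1)$, since
$\lambda$ can then be made to grow slowly.
The additive term in Lemma~\ref{lem:route} is $o(Y)$.
Averaging the second inequality of \eqref{eq:hyp} with weights $\pi_j$ shows that
$\sigma\le M'$, so the initial and final layouts fit.
Round each free $x_i$ up to a multiple of $K$.
This changes the volume and the footprints by factors $1+o(1)$.

\paragraph{Case 1 ($u\le\lambda^2$).}
Here $\sigma=o(Y)$ by \eqref{eq:small}.
Choose any $j$ with $\pi_j>0$.
Cover the iteration space by a grid of tasks of direction $i(j)$ and side lengths
$x$, except that side $i(j)$ is $(1+1/\lambda)ux_{i(j)}$, rounded up to a multiple of
$K$.
This side is still $o(n_{i(j)})$.
There are therefore $(1+o(1))P/(1+1/\lambda)\le P$ tasks, and one round of
$(1+1/\lambda+o(1))V$ arithmetic steps suffices.

Leave the masters in the initial layout, and move them to the final layout at the
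end at cost $o(Y)$.
A processor is the root of $o(Y)$ collectives in each application of
Lemma~\ref{lem:route}.
Lines \ref{line:setup} and \ref{line:flush} thus cost at most
$(1+1/\lambda)M'+o(Y)$ together.
Each of the $K+1$ executions of line~\ref{line:stream} costs at most
$(1+1/\lambda)^2ug/K+o(Y)$.
The streamed entries of a slice occupy $O(ug/K)=O(Y/\lambda)$ words.
This gives the stated cost and memory.

\paragraph{Case 2 ($u>\lambda^2$).}
\emph{Tasks.}
Pad each free $n_i$ to a multiple of $\lambda^2x_i$, which changes it by a factor
$1+o(1)$.
Cut the iteration space into cells with side lengths $x$, and call the projections
of cells onto the arrays \emph{tiles}.
Group the cells into blocks that are $\lambda$ cells long in each free direction and
one cell long in the other directions.

Choose integers $\lambda_j\ge0$ with sum $\lambda$ and $|\lambda_j-\lambda\pi_j|<1$,
and give $\lambda_j$ of the residues modulo $\lambda$ to array $j$.
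A block has \emph{class} $j$ if the sum of its free block coordinates has one of
these residues.
Cut each block of class $j$ into tasks consisting of $\lambda$ consecutive cells in
direction $i(j)$.

On every line of cells in direction $i(j)$, exactly a fraction $\lambda_j/\lambda$ of
the cells has class $j$.
Since array $j$ omits $i(j)$, all its tiles are stationary in equally many tasks of
class $j$.
There are $(1+o(1))Pu/\lambda$ tasks in all, and a fraction $\lambda_j/\lambda$ of them
has class $j$.

\emph{Rounds.}
List the tasks of class $j$ so that their tiles of array $j$ repeat in a fixed cyclic
order.
Reserve $P_j=\lfloor P\lambda_j/\lambda\rfloor$ processors for this class, and in each
round give them the next $P_j$ tasks of the list.
When a list is exhausted, continue around it with idle tasks, which hold their
stationary tiles and do no arithmetic.
As $u/\lambda>\lambda$, at most $(1+1/\lambda+o(1))u/\lambda$ rounds are needed.
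Each has $(1+o(1))\lambda V/u$ arithmetic steps, for a total of at most
$(1+1/\lambda+o(1))V$.

\emph{Masters.}
If a tile is stationary somewhere in the current round, one of its holders keeps the
masters of its entries, in the words of the tile itself.
Call all other entries \emph{parked}.
By the cyclic order, the tasks of class $j$ hold either $P_j$ distinct tiles of array
$j$ or all of its tiles.
The number of parked entries is thus at most $P$ times
\[
\sum_j(\sigma_j-\pi_jy_j)^++O(Y/\lambda)+o(Y).
\]
Sort the parked entries into groups by their array and by the residues of their free
coordinates modulo $K$, and deal their masters cyclically to the processors.
Each processor gets its share of each group up to one entry, and the number of groups
is bounded for fixed $\lambda$.

The streamed entries of a slice occupy at most $(1+o(1))\lambda g/K=O(Y/\lambda^2)$
words.
By \eqref{eq:hyp} and Lemma~\ref{lem:move}, memory $M'+O(Y/\lambda)+o(Y)$ suffices
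throughout.

\emph{Cost.}
Lines \ref{line:move}, \ref{line:setup} and \ref{line:flush} cost $O(Y)$ per round by
Lemmas~\ref{lem:move} and~\ref{lem:route}.
An entry can be streamed in slice $t$ only if one of its free coordinates is
congruent to $t$ modulo $K$.
This holds for at most a fraction $d/K$ of each tile, and hence of the parked
entries.
In line~\ref{line:stream} we use one collective per entry, shared by all tasks that
need it.
A processor is then the root of $O(Y/K)+o(Y)$ collectives, and it takes part in at
most $(1+o(1))\lambda g/K$ others.
A round therefore costs at most
\[
(K+1)\Bigl(1+\frac1\lambda\Bigr)\Bigl(\frac{\lambda g+O(Y)}{K}+o(Y)\Bigr)+O(Y)
=\lambda g+O(Y).
\]
Multiplying by the number of rounds and adding $O(Y)$ for the final move gives
$(1+O(1/\lambda)+o(1))ug$.

In both cases the masters represent every entry at all times, so the algorithm is
synchronous.
\end{proof}

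\subsection{Optimal Tile Selection}

For matrix multiplication, a cube works at every memory size.

\begin{theorem}
\label{thm:mm}
Consider a sequence of matrix multiplications with $M\ge\sigma$, and put
$a=\min\{\sqrt M,V^{1/3}\}$.
If $Pk^2/(mn)\to\infty$ and $a/\log P\to\infty$, the bandwidth complexity is
\[
(1+o(1))\Bigl(\frac{2V}{a}+a^2\Bigr)=(1+o(1))(D_M-\sigma).
\]
The lower bound holds for all $(1+o(1))$-balanced classical algorithms with memory
$(1+o(1))M$.
\end{theorem}
\begin{proof}
Take $x=(a,a,a)$ and $u=V/a^3\ge1$.
Since $k/a\ge(Pk^2/(mn))^{1/3}\to\infty$, all indices are free and the box is
nondegenerate.
Also $\sigma\le3V/k=o(V/a)$.
We have $\sigma\le a^2$ from some point on: if $a^2=M$ this is assumed, and otherwise
$V/a=a^2$.

Put $\pi_j=\sigma_j/\sigma$, and let $i(j)$ be the index omitted by array $j$.
Then $\pi_jy_j\ge\sigma_j$, so \eqref{eq:hyp} holds with $g=2a^2$ and $M'=a^2\le M$.
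Proposition~\ref{prop:cost} gives the upper bound.

For the lower bound, note that $u=1$ or $M=a^2$.
In either case Theorem~\ref{thm:main}(a) gives
\[
W\ge(1-o(1))\,3ua^2-(1+o(1))(u-1)a^2-\sigma=(1-o(1))(2u+1)a^2 .\qedhere
\]
\end{proof}

For a general loop nest, the tile is read off from the optimization problem that
defines the bound $L$ in \eqref{eq:L}.

\begin{theorem}
\label{thm:general}
Consider a sequence of instances of a projective loop nest with $P\to\infty$.
Let $u$ attain the maximum defining $L$, and let $x$ attain the minimum defining
$G(V/u)$.
Suppose that
\begin{enumerate}
\item $x$ is nondegenerate and array $1$ omits a free index;
\item the other arrays are small, in the sense that $\sigma-\sigma_1=o(M)$; and
\item $M\ge(1+c)\sigma$ for some constant $c>0$.
\end{enumerate}
Then the bandwidth complexity is $(1+o(1))L$.
\end{theorem}

The last two hypotheses hold automatically if $M/\sigma\to\infty$.
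The second also holds whenever array $1$ is asymptotically larger than the others.

\begin{proof}
Let $i$ be a free index outside $S_1$, and put
\[
v=\frac Vu,\qquad\delta=\sigma-\sigma_1,\qquad
g=\sum_{l:\,i\in S_l}y_l,\qquad s=\sum_{l:\,i\notin S_l}(y_l-\sigma_l)^+ .
\]
Then $s+g-\delta\le G(v)\le s+g$.
We show that the stationary data for direction $i$ just fit in memory.

\emph{Optimality of $x$.}
The function $t\mapsto G(ve^t)$ is convex, because the objective in \eqref{eq:DG} is
convex in $\log x$ and the constraints are linear.
Since there is a free index, $0$ is interior to its domain.
Let $\gamma^-\le\gamma^+$ be its one-sided derivatives at $0$.
Stretching or shrinking a single side $x_e$ gives feasible boxes, and comparison with
them shows that
\begin{equation}
\label{eq:slopes}
\gamma^+\le\sum_{l:\,e\in S_l}y_l\quad\text{if }x_e<n_e,
\qquad\qquad
\gamma^-\ge\sum_{l:\,e\in S_l,\ y_l>\sigma_l}y_l\quad\text{if }x_e>1 .
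\end{equation}
With $e=i$ we obtain $g-\delta\le\gamma^-\le\gamma^+\le g$.

\emph{Optimality of $u$.}
The function maximized in $L$ has right derivative $G(v)-\gamma^--E$ and left
derivative $G(v)-\gamma^+-E$ at $u$.
The first is nonpositive since $u<V$, and the second is nonnegative if $u>1$.
Hence
\begin{equation}
\label{eq:fit}
s\le E+\delta,\qquad\text{and}\qquad s\ge E-\delta\ \text{ if }u>1 .
\end{equation}
It follows that
\begin{equation}
\label{eq:Llow}
L\ge u(s+g-\delta)-(u-1)E\ge s+ug-2u\delta .
\end{equation}
Take $\pi_1=1$, $i(1)=i$ and $M'=(Y-g)+(\sigma_1-y_1)^++\delta$.
Then \eqref{eq:hyp} holds, and by \eqref{eq:fit},
\begin{equation}
\label{eq:Mprime}
M'\le s+\sigma+\delta\le M+2\delta=(1+o(1))M .
\end{equation}

\emph{Orders of magnitude.}
Each array $l$ omits an index $e$ with $x_e<n_e$.
By \eqref{eq:slopes}, $y_l\le Y-\gamma^+\le Y-g+\delta\le M'$.
Thus $g\le Y\le rM'$.

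If $y_l>\max\{\sigma_l,1\}$, then array $l$ has an index $e$ with $x_e>1$, and
\eqref{eq:slopes} gives $y_l\le\gamma^-\le g$.
Since $g\ge1$, we have $(y_l-\sigma_l)^+\le g$ for every $l$.
Hence $s\le rg$ and $Y\le\sigma+rg$.

If $u=1$, then \eqref{eq:small} now gives $\sigma=o(g)$.
If $u>1$, then $M=O(E)$, $E\le rg+\delta$ and $\delta=o(M)$, so $M=O(g)$.
In both cases $\sigma=O(g)$ and $\delta=o(g)$.
Consequently $g$ and $M'$ are both $\Theta(Y)$.

\emph{Conclusion.}
Proposition~\ref{prop:cost} gives an algorithm of cost $(1+o(1))(M'+ug)$.
By \eqref{eq:small} and \eqref{eq:Mprime}, $M'\le s+o(ug)$, so by \eqref{eq:Llow} this
cost is at most $(1+o(1))L$.

Conversely, apply Theorem~\ref{thm:main}(b) with the same $u$, with $\rho=1+o(1)$ and
with memory $(1+o(1))M$.
The bound falls short of $L$ by at most
$o\bigl(u(G(v)+\sigma)\bigr)+(u-1)\,o(M)=o(ug)$.
This is $o(L)$ by \eqref{eq:Llow}.
\end{proof}

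\subsection{Optimal Tile Examples}
\label{sec:examples}

In both examples we assume $P\to\infty$ and $M/\log^2P\to\infty$ for the asymptotic
statements.

\paragraph{MTTKRP.}
The loop nest has indices $i_1,\dots,i_\nu,\ell$ with $\nu\ge2$.
It accesses a tensor indexed by $(i_1,\dots,i_\nu)$ and $\nu$ matrices indexed by
$(i_e,\ell)$, and each iteration is one $\nu$-ary multiplication, as in \cite{BKR18}.
Put $a=M^{1/\nu}$, $b=a^{\nu-1}/(\nu-1)$ and $v=a^\nu b$, and suppose that
$1\le v\le V$.

Consider a box of volume $v$ whose tensor sides have geometric mean $z$.
Its footprints sum to at least $z^\nu+\nu v/z^{\nu-1}$, which is least at $z=a$.
So $D(v)\ge M+\nu ab$, and Theorem~\ref{thm:main}(a) gives
\[
W\ge\frac{\nu V}{M^{1-1/\nu}}+M-\sigma
\]
for $1$-balanced algorithms.
Suppose further that all indices of the box $(a,\dots,a,b)$ are free and that the
matrices have total size $o(PM)$.
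Then Proposition~\ref{prop:cost} applies with the tensor stationary, $g=\nu ab$ and
$M'=(1+o(1))M$.
The bound is therefore asymptotically tight, including at $M=\sigma$.

\paragraph{Three-way interactions.}
Let $d=3$ and $S_j=\{j\}$.
Suppose that $n_2+n_3=o(n_1)$, that $E=c\sigma_1$ for a constant $0<c\le1$, and that
$E=o(\min\{n_2,n_3\})$.
Take $v=\sigma_1E^2$, so that $u=n_2n_3/E^2\to\infty$.
Every box of volume $v$ satisfies
\[
(x_1-\sigma_1)^++x_2+x_3\ge(x_1-\sigma_1)^++2E\sqrt{\sigma_1/x_1}\ge2E ,
\]
because $E\le\sigma_1$ makes the middle expression least at $x_1=\sigma_1$.
Thus $G(v)\ge(2-o(1))E$, and Theorem~\ref{thm:main}(b) gives $W\ge(1-o(1))uE$.
Proposition~\ref{prop:cost} matches this with $x=(\sigma_1,E,E)$, $\pi_1=1$, $i(1)=3$,
$g=E$ and $M'=M$.

The bandwidth complexity is therefore $(1+o(1))V/(\sigma_1E)$.
The usual memory-dependent bound for this nest has leading term $4V/M^2$, which is
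smaller by the factor $(1+c)^2/(4c)$.
This factor is unbounded as $c\to0$.

\section{Conclusion}

Theorem~\ref{thm:main} turns the memory-independent optimization problem of a
projective loop nest into a lower bound for each memory size.
Under the hypotheses of Theorems~\ref{thm:mm} and~\ref{thm:general}, the same problem
also supplies the tile of an asymptotically optimal algorithm.

\subsection{Comparison to Existing Results}

The two gaps in Table~\ref{tab:summary} close from opposite sides.
For $M=\Theta(V^{2/3})$, the algorithm of \cite{KK19} has the optimal leading cost, and
it was the lower bounds valid for all balanced algorithms that were too small.
At $M=\frac49V^{2/3}$, where their leading terms cross, they fall short by a factor
$31/27$.

For $M=\Theta(\sigma)$, the leading term of the lower bound was correct and the
algorithms were not optimal.
With square matrices and $M=cn^2/P$, a scheme that keeps only $\CC$ stationary has
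$(c-2)n^2/P$ words left for its tile.
It communicates $\sqrt{c/(c-2)}$ times the optimum, which is $\sqrt3$ at $c=3$.

\subsection{Limited-Memory Scenarios}

The algorithm of \cite{ABGKR} uses $3V^{2/3}$ words per processor in the third case,
and their bound dominates the leading memory-dependent term down to
$M=\frac49V^{2/3}$.
Theorem~\ref{thm:mm} locates the true threshold between these values.
Under its hypotheses, the cost $(3+o(1))V^{2/3}$ is attainable exactly when
$M\ge(1-o(1))V^{2/3}$.
At the other end of the range, storing the matrices costs nothing to leading order.
The second example of Section~\ref{sec:examples} shows that this is not a general
property of loop nests.

\subsection{Extensions}

Our lower bounds concern classical algorithms with balanced computation.
Unlike \cite{ABGKR}, we do not treat algorithms that balance only the data.
For matrix multiplication with $P\le mn/k^2$, tightness is discussed in
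\cite[Sections 5 and 6.2]{ABGKR}.
When $P$ exceeds $mn/k^2$ by only a bounded factor, we prove tightness of the fourth
case only in the sense of Proposition~\ref{prop:exact}.

For general loop nests, the optimal constant remains open for degenerate tiles, and
for several large arrays that cannot be covered as in \eqref{eq:hyp}.
We have also made no attempt to reduce the number of messages.
Algorithm~\ref{alg:round} approaches the optimal bandwidth by shrinking its buffers,
and it would be useful to know how much latency this must cost.

\end{document}
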